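# Staying Close to the Log: A Tight Hardness Bound for Deterministic Markov Policies in Long-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An offline agent is easier to evaluate when it visits states and actions about as often as the logging policy did. Pseudo Dyna-Q pursues this by reward shaping. It relies on a lemma stating that a reward proportional to the logging occupancy selects the deterministic policy of least χ² divergence. We show that the lemma fails as stated, and determine how far it can be repaired.

When states are full histories, a different reward repairs it exactly. In a general tabular MDP with $S$ states per step and $A$ actions, a simple reward guarantees average divergence at most $SA-1$. Our main result is that **this guarantee is optimal up to an absolute constant among all polynomial-time algorithms** that output a deterministic Markov policy, unless P = NP. This remains true when such a policy with divergence at most $\varepsilon$ is promised to exist. The lower bound uses a polynomially long horizon $T$ and a discount of at least $1-1/(2T)$. Under the same discount condition, we prove versions for horizon at most $S^\delta$, for policy mixtures, and for KL divergence and total variation.

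## CCS CONCEPTS

• **Theory of computation** → **Sequential decision making**; *Problems, reductions and completeness*.

## KEYWORDS

Offline Policy Learning, Reward Shaping, Occupancy Measures, Hardness of Approximation

## 1 INTRODUCTION

Recommendation policies are often trained on logged data, because experiments on customers are costly. The log is informative only about behavior that it covers. A standard measure of coverage is the χ² divergence between the state-action distributions of the new policy and the logging policy. It equals the variance of the marginal importance weight.

Zou et al. [15] make this divergence central to Pseudo Dyna-Q (PDQ). Their error bound for a learned simulator grows with it, so they want the planner to keep it small. Copying the logging policy would give divergence zero, but the greedy policy of Q-learning is deterministic. They therefore steer the planner through its reward. Their Lemma 3.2 asserts that rewarding each state-action pair in proportion to its logging probability yields the closest *indicator* policy, which we read as a deterministic policy.

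A two-step example refutes the assertion. One might still hope that a better reward, or repeated rounds of shaping and planning, would come close. The answer depends on the state space. PDQ's formal model takes the entire history as the state, and there we give an exact reward. Once histories are summarized, so that different histories can reach the same state, we show that no efficient method comes close in the worst case unless P = NP.

Our contributions are the following:

- We refute the lemma, correct it for history states, and record what simple rewards guarantee in general tabular MDPs.
- We prove that it is NP-hard to distinguish instances where some deterministic Markov policy has divergence at most $\varepsilon$ from instances where all have divergence $\Omega(SA)$. The horizon is part of the input and the discount is close to one. The bound matches the simple guarantee up to a constant.
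- In the same regime, we obtain the other lower bounds in Table 1.

**Table 1: Bounds for deterministic Markov policies.** The last column assumes $\gamma\ge1-1/(2T)$ and holds even when a single policy achieves $\varepsilon$.

| Objective | Reward | Guarantee | NP-hard to beat |
|---|---|---|---|
| $1+\chi^2$ | $-1/\mu$ | $SA$ | $2^{-18}SA$ |
| $1+\chi^2$, with $A=2$, $T\le S^\delta$ | $-1/\mu$ | $2S$ | $c_\delta S$ |
| $1+\chi^2$, mixture of $k$ policies | updated $k$ times | $1+(SA-1)/k$ | $2^{-18}SA/k$, when above $1+\varepsilon$ |
| KL, with $A=2$ | $\ln\mu$ | $\ln(2S)$ | $(\ln S)/2000$ |
| Total variation, with $A=2$ | $\mu$ | $1-1/(2S)$ | $1-\varepsilon$ |

Here $\mu$ denotes the logging occupancy.

## 2 PRELIMINARIES

**Tabular model.** An MDP has steps $t=0,\dots,T-1$, one initial state, at most $S$ states per step and at most $A$ actions per state. States at different steps are distinct. Let $X_t$ be the set of reachable state-action pairs at step $t$, and let $\rho_\pi(x)$ be the probability that policy $\pi$ visits the pair $x$.

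The logging policy $\pi_b$ is Markov and gives every action positive probability. We write $\mu=\rho_{\pi_b}$. An *instance* lists the transitions and $\pi_b$ explicitly as rational numbers. An *indicator policy* assigns one action to each state. For any reward, backward induction finds an indicator policy that is optimal among all policies.

**Divergence reduction task.** For a discount $\gamma\in(0,1]$, put $w_t=\gamma^t/\sum_{j<T}\gamma^j$. The task is to find an indicator policy with small

$$
D(\pi)=\sum_t w_t\sum_{x\in X_t}\rho_\pi(x)\left(\frac{\rho_\pi(x)}{\mu(x)}-1\right)
=\sum_t w_t\sum_{x\in X_t}\frac{\rho_\pi(x)^2}{\mu(x)}-1. \tag{1}
$$

This is the divergence $D_f(\pi\|\pi_b)$ of [15], divided by $\sum_t\gamma^t$. We define $\mathrm{KL}(\pi)$ and $\mathrm{TV}(\pi)$ as the same weighted averages of the per-step KL divergence of $\rho_\pi$ from $\mu$ and of their total variation distance.

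Our lower bounds hold for every discount with

$$
1-\frac1{2T}\le\gamma\le1,\qquad\text{which implies}\qquad \frac1{2T}\le w_t\le\frac2T. \tag{2}
$$

At $\gamma=1-1/(2T)$, the term $(1-\gamma)D_f$ in PDQ's error bound lies between $D/3$ and $D/2$. We do not use that error bound itself.

**Source of hardness.** Throughout, $\varphi$ is a CNF formula with $m$ clauses of exactly three literals each. Call $\varphi$ *far* if every assignment falsifies at least a $3/25$ fraction of the clauses. Håstad [9] proved that, for every $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $7/8+\eta$ fraction of the clauses can be satisfied. Taking $\eta=1/200$, it is NP-hard to distinguish satisfiable formulas from far ones.

We always take $\varepsilon$ to be the reciprocal of a positive integer.

## 3 DIVERGENCE REDUCTION VIA REWARD SHAPING

We first describe what rewards can achieve, and then give the lower bounds. All proofs are in the Appendix. Since every episode has length $T$, the rewards below can be shifted and scaled into $[0,r_{\max}]$ without changing their optimal policies.

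### 3.1 What a Reward Can Guarantee

*3.1.1 The Proportional Reward and Its Correction.* The reward $r=\mu$ barely distinguishes a rare pair from an extremely rare one, whereas Equation (1) is very sensitive to the difference.

**Proposition 3.1.** *Fix $\gamma\in(0,1]$.*

*(a) There are two-step instances whose states are histories, in which some indicator policy has $D=2$, but every optimal indicator policy for $r=\mu$ has arbitrarily large $D$.*

*(b) Suppose that states are histories. Let $\beta(x)$ be the product of the logging probabilities of all actions in $x$, including the last. Then every optimal indicator policy for $r=-1/\beta$ minimizes $D$ among indicator policies. If instead transitions are deterministic, the same holds for $r=-1/\mu$.*

A hard instance therefore needs both random transitions and histories that merge.

*3.1.2 General Guarantees.* An optimal policy earns at least as much as the logging policy. This elementary comparison gives the following bounds. A *$k$-mixture* draws one of $k$ indicator policies at the start of each episode.

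**Proposition 3.2.** *For every instance and discount, each optimal indicator policy satisfies*

- *$D\le SA-1$ if $r=-1/\mu$;*
- *$\mathrm{KL}\le\ln(SA)$ if $r=\ln\mu$;*
- *$\mathrm{TV}\le1-1/(SA)$ if $r=\mu$.*

*Moreover, $k$ rounds of updating the reward and planning produce a $k$-mixture with $D\le(SA-1)/k$.*

These guarantees take no advantage of the existence of a good indicator policy. We show next that, up to constants, this is unavoidable.

### 3.2 The Lower Bounds

*3.2.1 The Main Bound.* The reduction allows the numbers of states and actions to be prescribed separately.

**Theorem 3.3.** *Given $\varphi$, $\varepsilon$ and integers $S\ge6m+14$ and $A\ge2$, one can construct in time $\mathrm{poly}(S,A,1/\varepsilon)$ an instance with at most $S$ states per step, at most $A$ actions per state and horizon $T=O(mSA/\varepsilon^2)$. For every $\gamma$ satisfying (2):*

1. *If $\varphi$ is satisfiable, some indicator policy has $D(\pi)\le\varepsilon$ and $\rho_\pi\le\max\{3,A\}\,\mu$.*
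2. *If $\varphi$ is far, every indicator policy has $1+D(\pi)\ge2^{-18}SA$. More generally, every $k$-mixture has $1+D\ge2^{-18}SA/k$.*

The divergence of a given policy can be computed in polynomial time. Hence, unless P = NP, no polynomial-time algorithm always finds an indicator policy with $1+D<2^{-18}SA$, even when one with $D\le\varepsilon$ exists. This covers every efficiently computed reward and every polynomial-time alternation of shaping and planning. With Proposition 3.2, it shows that the best polynomial-time approximation ratio for $1+D$ is $\Theta(SA)$. We have not optimized the constant.

*3.2.2 Shorter Horizons.* The horizon in Theorem 3.3 exceeds the number of states per step. For two actions, this can be avoided at the cost of a smaller constant.

**Theorem 3.4.** *For every fixed $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. In time $\mathrm{poly}(m,1/\varepsilon)$ one can construct an integer $S\ge m$ and an instance with at most $S$ states per step, $A=2$ and $T\le S^\delta$. For every $\gamma$ satisfying (2):*

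1. *If $\varphi$ is satisfiable, some indicator policy has $D(\pi)\le\varepsilon$ and $\rho_\pi\le3\mu$.*
2. *If $\varphi$ is far, every indicator policy has $1+D(\pi)\ge c_\delta S$.*

The total number of states is $N\le S^{1+\delta}$, so the lower bound is at least $c_\delta N^{1-\delta}$. It also applies to the concentrability coefficient $\max_x\rho_\pi(x)/\mu(x)$, which is at least $1+D(\pi)$.

*3.2.3 Other Divergences.* Choosing a divergence that is less sensitive to rare pairs does not remove the obstacle.

**Theorem 3.5.** *In time $\mathrm{poly}(m,1/\varepsilon)$ one can construct an integer $S\ge m$ and an instance with at most $S$ states per step and $A=2$. For every $\gamma$ satisfying (2):*

1. *If $\varphi$ is satisfiable, some indicator policy has $D$, $\mathrm{KL}$ and $\mathrm{TV}$ all at most $\varepsilon$.*
2. *If $\varphi$ is far, every indicator policy has $\mathrm{KL}(\pi)\ge(\ln S)/2000$ and $\mathrm{TV}(\pi)\ge1-\varepsilon$.*

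## 4 A CONSTRUCTION OF HARD INSTANCES

The instance of Theorem 3.3 has three parts. (a) *The checkpoint* lets a small packet of probability pass a large one intact only if $\varphi$ is satisfiable. (b) *The splitter* uses checkpoints to spread probability over many exits. (c) *The tolls* turn concentration at any exit into large divergence.

A state is a pair (wire, step), and the *mass* on a wire is the probability of being there. By default a state has one action, which keeps the process on its wire. A *gate* overrides this for one wire during one step:

- A *move* $a\to b$ has one action, leading to $b$.
- A *choice* $a\to\{b,b'\}$ has two actions, leading to $b$ and to $b'$.
- A *chance* gate has one action, leading to a random wire.

Gates run one after another unless stated otherwise. A step without a gate is *idle*. Unreachable states are deleted.

### 4.1 The Checkpoint

The inputs are wires $h$ and $e$, and the outputs are $h$ and $y$. The internal wires are $h_0,h_1$ and one wire $c_{i,k}$ for the $k$-th literal of each clause $i$. The gates are as follows.

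1. A chance gate sends $e$ to $c_{i,1}$ for a uniformly random clause $i$.
2. For each clause $i$, apply the choices $c_{i,1}\to\{c_{i,1},c_{i,2}\}$ and $c_{i,2}\to\{c_{i,2},c_{i,3}\}$. Together they select a literal.
3. For each variable $v$ occurring in $\varphi$, in turn:
   - Apply the choice $h\to\{h_0,h_1\}$, which selects a value for $v$.
   - For each occurrence $(i,k)$ of $v$, let $b$ be the value that makes this literal **false**. Apply the move $c_{i,k}\to h_b$ and then the choice $h_b\to\{h_b,y\}$.
   - Apply the moves $h_0\to h$ and $h_1\to h$.

There are $3m+5$ wires and at most $1+2m+6m+9m\le18m$ gates. All mass ends on $h$ or $y$. The idea of one path choosing an assignment while clause paths cross its unused branches is due to Even, Itai and Shamir [6].

We define the log through a *reference controller*, which remembers the input by which it entered the current checkpoint. After entering on $h$, it chooses each value uniformly and never goes to $y$. After entering on $e$, it selects each of the three literals with probability $1/3$ and goes to $y$ at the first opportunity.

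**Lemma 4.1.**

*(a) The reference controller sends $h$ to $h$ and $e$ to $y$. If both inputs have positive mass, it visits every reachable pair with positive probability.*

*(b) If $\varphi$ is satisfiable, some indicator policy sends $h$ to $h$ and $e$ to $y$. For any input masses, its occupancy is at most three times that of the reference controller.*

*(c) If $\varphi$ is far, every indicator policy either sends all the mass of $h$ to $y$, or sends all the mass of $h$ and at least $3/25$ of the mass of $e$ to $h$.*

In the first case of (c), we say that the checkpoint *diverts*.

### 4.2 The Splitter

Fix $J\ge1$, and let $p=1/128$ and $n_j=2^{J-j}$. The splitter has the checkpoint's wires, a reservoir wire $u$, and exit wires. All mass starts on $h$. Round $j=0,\dots,J-1$ runs as follows.

1. A chance gate keeps $h$ in place with probability $p$ and otherwise sends it to $u$.
2. For $i=1,\dots,n_j$:
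   - A chance gate sends $u$ to $e$ with probability $1/(n_j-i+1)$ and otherwise keeps it in place.
   - Run a checkpoint, and then move $y$ to a new exit.

Each round thus empties the reservoir in $n_j$ equal packets. After the last round, move $h$ to one final exit.

There are $Y=2^{J+1}-1$ exits. Cutting the gate sequence after each move to an exit divides it into $Y$ *slots*, each with at most $21m$ gates. Under the reference controller, exit $i$ receives mass

$$
\nu_i=\frac{(1-p)p^j}{n_j}\ \text{ if it belongs to round } j,\qquad \nu_Y=p^J. \tag{3}
$$

In particular, $\nu_i\le2^{-J}$ for every $i$.

The reference mass on $h$ decays as $128^{-j}$. For a far formula, a policy that never diverts retains at least $8^{-j}$. The resulting bound on squared mass over reference mass doubles each round, which pays for halving the number of exits. This is why the construction loses only a constant factor.

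**Lemma 4.2.** *If $\varphi$ is satisfiable, some indicator policy has the same masses as the reference controller at every slot boundary, and at most three times its occupancy throughout. If $\varphi$ is far, the exit masses $q_i$ of every indicator policy satisfy*

$$
\max_i\ q_i^2/\nu_i\ \ge\ 2^{J-14}. \tag{4}
$$

### 4.3 The Tolls and the Logging Policy

Given $S$, $A$ and $\varepsilon$, set

$$
K=S-3m-7\ge S/2,\qquad \tau=168m/\varepsilon,\qquad J=\lceil\log_2(2AK/\varepsilon)\rceil .
$$

Pad each slot at its beginning with idle steps, to length exactly $\tau$. Exit $i$ then receives its mass at step $i\tau$. The horizon is $T=(Y+K)\tau$.

During steps $i\tau,\dots,(i+K)\tau-1$, exit $i$ is a *toll*. It has $A$ actions, among which the reference controller chooses uniformly. All of them keep the process on that exit, except at the last of these steps, when they lead to a common sink wire. Tolls do not count as gates. At most $K$ tolls are present at once, so each step has at most $K+3m+7=S$ states.

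Finally, let $\mu$ be the occupancy of the reference controller, and define

$$
\pi_b(a\mid s)=\frac{\mu(s,a)}{\sum_{a'}\mu(s,a')}. \tag{5}
$$

By induction on the step, this Markov policy also has occupancy $\mu$, as in [5]. It has full support by Lemma 4.1(a). A forward recursion over states and the controller's one bit of memory computes it in polynomial time, without knowledge of a satisfying assignment.

## 5 RELATED WORK

*Offline policy learning* often penalizes the variance of importance weights, as in counterfactual risk minimization [12]. The second moment of the occupancy ratio also serves as a coverage measure in exploration [1]. For convex objectives of the occupancy, repeated planning with changing rewards converges when mixtures of policies are allowed [14]. The mixture bound in Proposition 3.2 is the familiar greedy argument for the approximate Carathéodory problem [3]. We claim no novelty for the technique of that proposition.

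*Deterministic policies* are known to make constrained and multi-objective MDPs NP-hard [2, 4, 7]. Gerlach et al. [8] prove NP-hardness of matching two reachability probabilities, exactly or approximately, with a memoryless deterministic policy. McMahan [10] gives an approximation scheme for a single constraint when deterministic policies may depend on history. The closest inapproximability result that we know is by Wu, Demeulemeester and Matuschke [13]. They exclude every constant factor for a robust reward objective, by routing unequal probability masses along disjoint paths. These works do not treat divergence from a logging policy. Here the target must be the occupancy of an efficiently constructed policy, and the gap extends from nearly zero to a constant fraction of the universal upper bound.

*Confluent flows* share the rule that paths which meet must continue together. Shepherd and Vetta [11] combine this rule with unequal demands and crossing gadgets. They prove hardness with any exponent below $1/2$ in the number of edges for strong congestion, where a demand may not use a node of smaller capacity. We borrow that use of unequal masses, together with the clause gadget of [6]. The new ingredients are the geometric schedule of the splitter and the staggered tolls, which give the optimal order in both $S$ and $A$.

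## 6 CONCLUSION

We determined how well a deterministic Markov planner can be kept near a logging policy. With history states, an explicit reward finds the closest policy. In general tabular MDPs, the reward $-1/\mu$ achieves the best polynomial-time approximation ratio for $1+D$, namely $\Theta(SA)$, unless P = NP.

The lower bounds use a growing horizon and a discount approaching one. They do not settle the problem for a fixed discount, such as the value $0.9$ in PDQ's experiments. Nor do they apply to unrestricted randomized policies, or to policies that remember more than the state on which divergence is measured.

## APPENDIX

### A.1 Proof of Proposition 3.1

(a) The log first shows item $a$ with probability $2/3$ and item $b$ with probability $1/3$. After $a$, it shows one of $L$ items uniformly. After $b$, only one item is available. Transitions are deterministic.

Under $r=\mu$, starting with $a$ earns $2/3+2\gamma/(3L)$, while starting with $b$ earns $(1+\gamma)/3\le2/3$. Every optimal indicator policy therefore starts with $a$, and has $D\ge w_1(3L/2-1)$. This tends to infinity with $L$. Starting with $b$ gives $D=2$.

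(b) With history states, an indicator policy has $\rho_\pi(x)\in\{0,\mu(x)/\beta(x)\}$, so $\rho_\pi^2/\mu=\rho_\pi/\beta$. With deterministic transitions, it has $\rho_\pi(x)\in\{0,1\}$, so $\rho_\pi^2/\mu=\rho_\pi/\mu$. In each case, the return under the stated reward equals $-(1+D(\pi))\sum_t\gamma^t$. ∎

### A.2 Proof of Proposition 3.2

Write $[g]=\sum_tw_t\sum_{x\in X_t}g(x)$. Every occupancy $\rho$ has $[\rho]=1$ and $0\le\rho\le1$, and $[1]\le SA$. An optimal occupancy for $r$ satisfies $[\rho r]\ge[\mu r]$. For the three rewards, respectively,

$$
\begin{aligned}
1+D&=[\rho^2/\mu]\le[\rho/\mu]\le[1]\le SA,\\
\mathrm{KL}&=[\rho\ln(\rho/\mu)]\le[\rho\ln(1/\mu)]\le[\mu\ln(1/\mu)]\le\ln(SA),\\
1-\mathrm{TV}&=[\min(\rho,\mu)]\ge[\rho\mu]\ge[\mu^2]\ge1/(SA).
\end{aligned}
$$

For mixtures, set $\sigma_0=0$. In round $i$, let $\rho_i$ be the occupancy of an optimal indicator policy for $r=-(1+2\sigma_{i-1})/\mu$, and put $\sigma_i=\sigma_{i-1}+\rho_i$. Then

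$$
[\sigma_i^2/\mu]-[\sigma_{i-1}^2/\mu]\le[\rho_i(1+2\sigma_{i-1})/\mu]\le[1+2\sigma_{i-1}]\le SA+2(i-1).
$$

Summing gives $[\sigma_k^2/\mu]\le kSA+k(k-1)$. The uniform mixture has occupancy $\sigma_k/k$, so its divergence is at most $(SA-1)/k$. ∎

### A.3 Proof of Lemma 4.1

(a) The routing follows from the controller's definition. Trajectories entering on $h$ cover both branches of every variable, including each action that stays on $h_b$. Trajectories entering on $e$ cover every literal selection, every action leading to $y$, and the subsequent steps on $y$. Together they cover all reachable pairs.

(b) Let $z$ satisfy $\varphi$. Select a true literal in each clause and the value $z(v)$ for each variable. At a choice $h_b\to\{h_b,y\}$ belonging to $v$, stay if $b=z(v)$ and go to $y$ otherwise. This is an indicator policy.

The trajectory from $h$ always stays. A trajectory from $e$ uses a true literal, so it is moved to a wire $h_b$ with $b\ne z(v)$ and then goes directly to $y$.

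Given entry on $h$, the reference controller visits each pair on this policy's trajectory with probability at least $1/2$. Given entry on $e$ and the sampled clause, it follows this policy's entire trajectory with probability $1/3$. Averaging over inputs and clauses gives the factor three.

(c) The trajectory from $h$ meets no chance gate, so it is a single path. Suppose that it does not end on $y$. No gate leads out of $y$ within the checkpoint, so the path never visits $y$. It therefore selects a value $z(v)$ for each variable $v$, and stays on $h_{z(v)}$ through all occurrences of $v$.

Consider a trajectory from $e$ that samples a clause falsified by $z$. Whichever literal it selects, on some variable $v$, it is moved to $h_{z(v)}$. The path from $h$ is on that wire at the same step. The policy assigns one action to each state and no chance gate remains, so the two trajectories coincide from then on and both end on $h$. At least a $3/25$ fraction of the clauses are falsified by $z$. ∎

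### A.4 Proof of Lemma 4.2

If $\varphi$ is satisfiable, use the policy of Lemma 4.1(b) in every checkpoint. It maps inputs to outputs exactly as the reference controller does, and the splitter has no other choices. Induction over the slots gives both claims.

Now let $\varphi$ be far and fix an indicator policy. Let $M_j$ be the mass on $h$ after $j$ complete rounds, so $M_0=1$. If no checkpoint of round $j$ diverts, Lemma 4.1(c) gives

$$
M_{j+1}\ge\Big(p+\frac3{25}(1-p)\Big)M_j=\frac{406}{3200}M_j\ge\frac{M_j}8.
$$

This does not require different checkpoints to use the same assignment.

Suppose that some checkpoint diverts, and that the first one to do so is in round $j$. The mass on $h$ at its start is at least $pM_j\ge p\,8^{-j}$. All of this mass goes to that checkpoint's exit $i$. By Equation (3),

$$
\frac{q_i^2}{\nu_i}\ge p^2\,64^{-j}\cdot128^{j}\,2^{J-j}=2^{J-14}.
$$

If no checkpoint diverts, then $q_Y=M_J\ge8^{-J}$, and $q_Y^2/\nu_Y\ge64^{-J}128^J=2^J$. ∎

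### A.5 Proof of Theorem 3.3

Use the instance of Section 4.3. Since $K\le2^J<4AK/\varepsilon$, we have

$$
T\le4\cdot2^J\tau=O(mSA/\varepsilon^2),
$$

and the construction takes polynomial time.

*Satisfiable case.* Use the policy of Lemma 4.2, with any fixed action in each toll. The ratio $\rho_\pi/\mu$ equals $A$ on the toll pairs that it uses. On the other pairs, the ratio is $1$ at idle steps and at most $3$ at gate steps. This proves $\rho_\pi\le\max\{3,A\}\mu$.

At most a fraction $21m/\tau=\varepsilon/8$ of the steps contain a gate. By (2), their total weight is at most $\varepsilon/4$. Pairs outside tolls therefore contribute at most $\varepsilon/2$ to the first sum in Equation (1).

At any step, the tolls hold total mass at most $K2^{-J}$. They contribute at most $(A-1)K2^{-J}\le\varepsilon/2$. Hence $D(\pi)\le\varepsilon$.

*Far case.* Fix an indicator policy and an exit $i$ satisfying Equation (4). At each of the $K\tau$ steps of its toll, the policy puts mass $q_i$ on one pair whose logging probability is $\nu_i/A$. Keeping only these terms in the second sum of Equation (1),

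$$
1+D(\pi)\ \ge\ \frac{K\tau}{2T}\cdot A\cdot2^{J-14}\ \ge\ 2^{-17}KA\ \ge\ 2^{-18}SA.
$$

A mixture with weights $\lambda_1,\dots,\lambda_k$ has occupancy $\sum_j\lambda_j\rho_j$. By nonnegativity, $(\sum_j\lambda_j\rho_j)^2\ge\sum_j\lambda_j^2\rho_j^2$ pointwise. Thus $1+D\ge2^{-18}SA\sum_j\lambda_j^2\ge2^{-18}SA/k$. ∎

### A.6 Proof of Theorem 3.4

Let $\ell=\lceil2/\delta\rceil$ and $J=\lceil\log_2(168\ell m/\varepsilon)\rceil$. Use splitters without padding or tolls, in which each exit holds its mass until the splitter ends. Arrange them in a tree with $\ell$ levels, making each exit above the last level the input of its own new splitter. Copies on the same level run in parallel on disjoint wires.

Each copy has $Y+3m+6\le2^{J+2}$ wires. The number of states per step is therefore at most

$$
Y^{\ell-1}2^{J+2}\le S:=2^{\ell+1}2^{J\ell}.
$$

The tree takes $T_0\le42\ell m2^J$ steps. Append idle steps, with the mass remaining on the leaves, to reach

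$$
T=4T_0/\varepsilon\le2^{2J}\le S^\delta.
$$

Define $\pi_b$ by Equation (5). For fixed $\delta$, the construction takes polynomial time. By (2), the first $T_0$ steps have total weight at most $\varepsilon/2$.

If $\varphi$ is satisfiable, use the policy of Lemma 4.2 in every copy. Then $\rho_\pi\le3\mu$ throughout, and $\rho_\pi=\mu$ after the first $T_0$ steps. Hence $D(\pi)\le\varepsilon$.

If $\varphi$ is far, fix an indicator policy. Each copy has a single entry state, so Equation (4) applies to its exit distribution conditional on entry. Descend from the root, always taking an exit that satisfies Equation (4). Conditional probabilities multiply, so the resulting leaf has mass $q$ and reference mass $\nu$ with $q^2/\nu\ge2^{(J-14)\ell}$. The appended steps have weight at least $1/2$, which gives

$$
1+D(\pi)\ge\tfrac12\,2^{(J-14)\ell}=2^{-15\ell-2}S.
$$

Take $c_\delta=2^{-15\ell-2}$. ∎

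### A.7 Proof of Theorem 3.5

A *fork* starts on $h$, applies a chance gate that sends $h$ to $e$ with probability $1/3$, and runs one checkpoint. Its exits are $h$ and $y$, with reference probabilities $2/3$ and $1/3$.

Let $d$ be the least integer with $2^d\ge3m+5$ and $\exp(-d/1250)\le\varepsilon/2$. Arrange forks in a binary tree with $d$ levels, as in Section A.6. There are at most $2^d(3m+5)\le S:=4^d$ states per step, which is polynomial in $m$ and $1/\varepsilon$. If the tree takes $T_0$ steps, append idle steps to reach $T=4T_0/\varepsilon$, and define $\pi_b$ by Equation (5). The appended steps have weight at least $1-\varepsilon/2$.

If $\varphi$ is satisfiable, use Lemma 4.1(b) in every fork. Since $\rho_\pi\le3\mu$, each of the three divergences is at most $2$ at every step. Each is zero at the appended steps. All three averages are therefore at most $\varepsilon$.

If $\varphi$ is far, Lemma 4.1(c) shows that each fork exits through $y$ with conditional probability at least $2/3$ or at most $22/75$. Its exit distribution is thus at total variation distance at least $1/25$ from the reference.

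For distributions $q$ and $\nu$, let $B(q,\nu)=\sum_i\sqrt{q_i\nu_i}$. We use the standard inequalities

$$
1-B\le\mathrm{TV}(q,\nu)\le\sqrt{1-B^2},\qquad \mathrm{KL}(q\|\nu)\ge-2\ln B.
$$

They follow from $\min(a,b)\le\sqrt{ab}$, the Cauchy–Schwarz inequality and Jensen's inequality, respectively. Each fork has $B\le\sqrt{1-1/625}\le\exp(-1/1250)$.

For the leaf distributions of a tree, $B=\sum_i\sqrt{q_i\nu_i}\,B_i$. Here $i$ ranges over the root's exits, and $B_i$ is the corresponding quantity for the subtree at $i$. Induction gives $B\le\exp(-d/1250)$.

At each appended step, total variation is therefore at least $1-\varepsilon/2$ and KL divergence is at least $d/625$. Averaging over steps,

$$
\mathrm{TV}(\pi)\ge(1-\varepsilon/2)^2\ge1-\varepsilon,\qquad
\mathrm{KL}(\pi)\ge\frac d{1250}=\frac{\ln S}{1250\ln4}\ge\frac{\ln S}{2000}.\qquad∎
$$
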